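# Propose, Vote and Repeat: A Universally Near-Optimal Algorithm for Joint Sparsity Pattern Recovery with Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Decentralized greedy algorithms recover a common support of $K$ out of $N$ indices by exchanging short index lists and voting on them. We show that this way of communicating is optimal up to a factor of $K$ and logarithms. The result covers every observation model that is invariant under relabeling of the indices. We introduce collaborative posterior pursuit (CPP), in which each node proposes indices, submits them to a local majority vote, and conditions on the outcome. Suppose that each node can test a given index with a constant advantage over a coin toss. If any protocol on a connected network delivers the support to a node in $t$ rounds, then CPP does so in $Kt$ rounds times logarithmic factors, with the same data, the same bandwidth and almost the same success probability. Without any assumption on local tests, an interactive protocol with total communication below a constant times $N/K$ can be replaced by a single vote among $O(K\log N)$ times as many nodes, and this factor $K$ is necessary. As an application, we find the sharp number of noisy Gaussian measurements per node at fixed sparsity.

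## I. INTRODUCTION

In distributed compressive sensing [2], each of $Q$ nodes observes

$$\mathbf y_q=\mathbf A_q\mathbf x_q+\mathbf w_q . \tag{1}$$

The $M\times N$ dictionary $\mathbf A_q$ is known only at node $q$, and $\mathbf w_q$ is noise. The signals $\mathbf x_q$ have a common support $T$ of size $K$, and their nonzero values are independent from node to node. The network must find $T$ over links that are too narrow for dictionaries or vectors of length $N$.

Li, Wimalajeewa and Varshney [1] addressed this problem with decentralized and collaborative subspace pursuit (DCSP). In DCSP, a node selects $K$ indices, fuses them with those of its neighbors by majority vote, and selects again in light of the result. Related schemes appear in [3], [4]. The analysis in [1] assumes a restricted isometry condition under which each local iteration already converges. It therefore does not say what the exchange of indices gains, or whether other messages of the same length could gain much more.

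Later work proved that voting succeeds below the single-node threshold for sparse normal means [5] and sparse regression [6], [7]. The optimality of the resulting tradeoff is posed as an open problem in [5]. Lower bounds for interactive protocols follow from the distributed data processing inequality of Braverman et al. [8], recently extended to planted structures by Garg et al. [9]. These bounds use independent coordinates or blocks, together with likelihood ratio estimates made separately for each model. They do not supply a matching algorithm for a general model. Interaction is also known to help in sparse estimation [10].

In this paper we compare voting directly with all other protocols, without first computing the performance of either. The comparison rests on one inequality. Suppose that the model is invariant under relabeling and that each node sends at most $B$ bits, with unlimited interaction and computation. Then each node can form a list of $B$ indices *from its own data alone* such that

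$$\Pr(\text{the protocol outputs }T)\le 13\,\Pr(\text{some list meets }T). \tag{2}$$

The inequality continues to hold after conditioning on the progress of a suitable pursuit. Hence that pursuit cannot stall for long on data where some protocol succeeds. This gives our main result, Theorem 2: one algorithm competes with every protocol, at every node of every connected network. This is universal optimality in the sense of [15], up to the stated factors, and it is also universal over the observation model. We know of no earlier result of this kind for support recovery.

The proof uses two known inequalities: Jayram's bound on Hellinger distances [11], in the form used in [8], and an entropy inequality for permutations [13], [14]. Revealing predictable coordinates until the others are unpredictable is an idea familiar from lifting theorems [16]. The new steps are the reduction of an arbitrary symmetric model to a problem about private permutations, and the proof that the pursuit preserves this structure.

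Our results concern communication. CPP uses exact local posteriors, whose computation may involve all $\binom NK$ supports.

Section II presents the model and CPP, and Section III proves its near-optimality. Section IV treats one-shot voting. Section V specializes to Gaussian measurements, and Section VI concludes.

*Notations*: $[n]=\{1,\dots,n\}$ and $\lambda=\lceil\log_2(N+1)\rceil$. A $K$-length message has $K\lambda$ bits, enough for $K$ indices or blanks. Tuples of indices have distinct entries. Relative entropy $D$ and mutual information $I$ are in nats. The squared Hellinger distance is $h^2(P,P')=1-\sum_\omega\sqrt{P(\omega)P'(\omega)}$, and it satisfies $h^2(P,P')\le D(P\|P')/2$.

## II. ALGORITHM DESCRIPTION

The network is a known connected graph on $Q\ge2$ nodes. The set $G_q$ consists of node $q$ and its $d_q$ neighbors. In one *round*, each link carries one $K$-length message in each direction. The support $T$ is a uniformly random $K$-subset of $[N]$, where $1\le K<N$. Given $T$, the local data $Z_1,\dots,Z_Q$ are independent, with known laws $P_{q,T}$ that may differ between nodes.

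***Definition 1*** The model is *symmetric* if the permutations of $[N]$ act measurably on each data space, and $Z\sim P_{q,T}$ implies $\pi Z\sim P_{q,\pi(T)}$ for all $q$, $T$ and $\pi$.

In (1), take $Z_q=(\mathbf A_q,\mathbf y_q)$ and let $\pi$ permute the columns. The model is symmetric when $\mathbf A_q$, $\mathbf x_q(T)$ and $\mathbf w_q$ are independent, with laws that do not depend on $T$, and both the columns and the nonzero coefficients are exchangeable. This includes any fixed dictionary with privately shuffled columns, any noise law, and any quantization of $\mathbf y_q$. Group testing with independent Bernoulli designs is another example.

***Definition 2*** The model has *margin* $\gamma>0$ if each node can compute bits $\phi_q(i)$, $i\in[N]$, from $Z_q$ and private coins such that $\Pr(\phi_q(i)=1\mid T)$ is at least $\frac12+\gamma$ for $i\in T$ and at most $\frac12-\gamma$ for $i\notin T$.

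A margin is far weaker than local recovery. Section V shows that Gaussian dictionaries have a constant margin once $M$ is proportional to $K$, however large $N$ is.

For a random set $S$ with law $\nu$, let $\mathrm{cover}(\nu,L)$ be the usual greedy covering list $i_1,\dots,i_L$. Here $i_j$ maximizes

$$\nu(i\in S,\ i_1,\dots,i_{j-1}\notin S)$$

over the unused candidates $i$, and the list stops early if none remain. Let $H$ be the probability that the list $\Omega$ meets $S$. The successive maxima add up to $H$. For a candidate $i$, each of them is at least the left side below, so

$$\nu(i\in S,\ S\cap\Omega=\varnothing)\le H/L\qquad\text{for all }i. \tag{3}$$

(If the list stops early, the left side is zero.)

CPP is given in Algorithm 1. Its *committees* are fixed sets of $m$ nearby nodes, specified in Section III-B.

---

**Algorithm 1 The CPP algorithm at node $q$**

Input: $K$, $Z_q$, and a list length $L_q\ge1$.

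Initialization:

1) Draw a private uniform permutation $\pi_q$ of $[N]$. Compute the votes $\phi_q(i)$. Set $T_q^0=F_q^0=\varnothing$.

Iteration $l\ge1$:

2) Let $\nu$ be the law of $T\setminus T_q^{l-1}$ under the posterior given $Z_q$, restricted to supports that contain $T_q^{l-1}$ and avoid $F_q^{l-1}$. Choose $\Omega_q^l=\mathrm{cover}(\nu,L_q)$ among the indices outside $T_q^{l-1}\cup F_q^{l-1}$. Break ties by the smallest $\pi_q^{-1}(i)$.

3) Submit each index of $\Omega_q^l$ to a committee, which accepts it on a strict majority. Add the accepted indices to $T_q^{l-1}$ to obtain $\bar T_q^l$. Add the others to $F_q^{l-1}$ to obtain $F_q^l$.

4) Exchange $\bar T_q^l$ with the neighbors and set $T_q^l=\bigcup_{j\in G_q}\bar T_j^l$.

Output: $T_q^l$, as soon as it has $K$ elements. The node continues to vote and relay.

---

The list is empty if $|T_q^{l-1}|=K$ or if $\nu$ is undefined. A set of accepted indices can exceed size $K$ only after a wrong vote, in which case it is truncated arbitrarily.

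## III. PERFORMANCE ANALYSIS OF CPP

We first describe the competing protocols and recall the two known inequalities.

***Definition 3*** In a *blackboard protocol*, nodes write bits that all can read. The transcript so far and shared coins determine the next writer. Each bit depends on these and on the writer's data. The output $\hat T$ is a function of the transcript and the coins. Node $q$ has *budget* $b_q$ if it writes at most $b_q$ bits on every input.

***Lemma 1*** ([11], [8, Lemma 2]) Consider a deterministic blackboard protocol with finite input sets. Give each node a reference input law of full support and an alternative input law. Let $P_A$ be the law of the transcript when the inputs are independent and exactly the nodes in $A$ use their alternative laws. If $V$ is the set of all participating nodes, then

$$h^2(P_V,P_\varnothing)\le 3.5\sum_{q\in V}h^2(P_{\{q\}},P_\varnothing).$$

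***Proof:*** We recall the argument in order to fix the constant. The inputs that produce a given transcript form a product set [12]. Hence $P_A=P_\varnothing\prod_{q\in A}r_q$ for some nonnegative functions $r_q$ of the transcript.

Put $f(A)=h^2(P_A,P_\varnothing)$ and $u_A=\prod_{q\in A}\sqrt{r_q}-1$. In $L^2(P_\varnothing)$ we have $\|u_A\|^2=2f(A)$. For disjoint $A,A'$ we have $\langle u_A,u_{A'}\rangle=f(A)+f(A')-f(A\cup A')$. For a partition $A_1,\dots,A_n$, expanding $\|\sum_i u_{A_i}\|^2\ge0$ gives

$$\sum_{i\ne j}f(A_i\cup A_j)\le 2n\sum_i f(A_i).$$

If $n$ is even, averaging over pairings shows that the blocks can be merged in pairs so that $\sum_i f(A_i)$ grows by a factor of at most $n/(n-1)$. Add silent nodes until $|V|$ is a power of two, start from singletons, and merge repeatedly. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<3.5$. ■

***Lemma 2*** ([13, Proposition 21]; [14, Theorem 4 and (34)]) Let $u$ be the uniform law on the permutations of $[n]$, $n\ge2$, and let $\mu$ be any law on them. Write $\mu_S$ for the law of the restriction of the permutation to $S$. For every random subset $S\subset[n]$,

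$$E_S\,D(\mu_S\|u_S)\le\max_{i\ne j}\Pr(S\cap\{i,j\}\ne\varnothing)\;D(\mu\|u).$$

Apply this to the conditional law of a uniform permutation $\pi$ given a finite random variable $W$, and average. If $S$ is independent of $(\pi,W)$ and $\Pr(i\in S)\le\theta$ for all $i$, we obtain

$$I(\pi|_S;W\mid S)\le2\theta\,I(\pi;W). \tag{4}$$

### *A. Convergence of CPP*

In the *ideal run* of CPP, Step 3 accepts exactly the proposed indices that lie in $T$. This subsection concerns the ideal run and does not assume a margin.

***Theorem 1*** Consider any symmetric model. Let $V$ be a set of nodes whose pairwise distances in the network are at most $\Delta$. Let $\hat T$ be the output of any blackboard protocol among the nodes of $V$ with budgets $b_q\le\beta L_q$. Run ideal CPP on the same data. Then for every $v\in V$ and $R\ge1$,

$$\Pr(\hat T=T,\ T_v^R\ne T)\le\frac{K(10\beta+\Delta+3)}{R}. \tag{5}$$

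The proof has three steps.

*1) A lower bound for privately relabeled supports*

***Proposition 1*** Let $1\le k<n$, and let $\tau$ be a uniform $k$-tuple in $[n]$. Let $s_q$, $q\in V$, be random $k$-tuples, independent of each other and of $\tau$, with $\Pr(i\in s_q)\le\theta_q$ for all $i$. Given these, let the permutations $\pi_q$ be independent and uniform subject to $\pi_q(s_q)=\tau$. Suppose that node $q$ sees only $\pi_q$. Then a blackboard protocol with budgets $b_q$ outputs the set of entries of $\tau$ with probability at most

$$\sum_{q\in V}(2+10b_q)\theta_q. \tag{6}$$

***Proof:*** By fixing the coins, we may assume that the protocol is deterministic. Let $W$ be its transcript. Given $\tau$, the inputs are independent. We apply Lemma 1 with the uniform law as reference and the law of $\pi_q$ given $\tau$ as alternative. Then

$$P_{\{q\}}=\sum_s\Pr(s_q=s)\,P_\varnothing(\,\cdot\mid\pi_q(s)=\tau).$$

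Under the reference law, $\pi_q(s)$ is a uniform tuple, as $\tau$ is. Write $I_\varnothing$ for mutual information under that law. Convexity of relative entropy and (4) give

$$E_\tau h^2(P_{\{q\}},P_\varnothing)\le\frac12\sum_s\Pr(s_q=s)\,I_\varnothing(\pi_q(s);W)\le\theta_q I_\varnothing(\pi_q;W).$$

The reference inputs are independent, so conditioning on the other inputs can only increase $I_\varnothing(\pi_q;W)$. Once they are fixed, $W$ takes at most $2^{b_q}$ values. Thus $I_\varnothing(\pi_q;W)\le b_q\ln2$, and Lemma 1 yields

$$\bar h^2:=E_\tau h^2(P_V,P_\varnothing)\le3.5\ln2\sum_q\theta_qb_q. \tag{7}$$

The number $\bar h^2$ is the squared Hellinger distance between two laws of $(\tau,W)$: the true law, and the law in which $W\sim P_\varnothing$ is independent of $\tau$. Let $p$ and $p_0$ be the success probabilities under these laws. The triangle inequality in $\ell_2$, restricted to the success event, gives $\sqrt p\le\sqrt{p_0}+\sqrt{2\bar h^2}$. Hence $p\le2p_0+4\bar h^2$.

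Finally, $p_0\le1/\binom nk\le k/n\le\theta_q$ for every $q$. Since $14\ln2<10$, (6) follows from (7). ■

Proposition 1 allows arbitrary dependence among the entries of $s_q$. This is why no estimate of the interference between columns will be needed.

*2) The progress made in one iteration*

Let $U^l=\bigcup_{q\in V}T_q^l$. Call a time $l\ge0$ *settled* if $T_q^l=U^l$ for all $q\in V$. Let $\mathcal E_l$ be the event that $l$ is settled and $U^l\ne T$. Let $\mathcal G_l$ be the event that $\Omega_q^{l+1}$ meets $T$ for some $q\in V$.

***Proposition 2*** Under the assumptions of Theorem 1, for every $l\ge0$,

$$\Pr(\mathcal E_l,\ \hat T=T)\le(10\beta+3)\Pr(\mathcal E_l\cap\mathcal G_l). \tag{8}$$

The case $l=0$, $L_q=B$, $\beta=1$ is inequality (2).

***Proof:*** *Separating the data from the labels.* List $T$ in uniformly random order as $\tau=(\tau_1,\dots,\tau_K)$. With the permutations of Step 1, define

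$$\tilde Z_q=\pi_q^{-1}Z_q,\qquad s_q=\pi_q^{-1}(\tau).$$

We call $\pi_q^{-1}(i)$ the *position* of index $i$ at node $q$, and we call $k$ the *slot* of $\tau_k$.

Given $\tau$, the $s_q$ are independent uniform tuples. Given $\tau$ and all the permutations, the $\tilde Z_q$ are independent. By symmetry, $\tilde Z_q$ then follows the model with support equal to the entries of $s_q$, so its law depends only on $s_q$. Consequently:

(a) The tuple $\tau$ and the pairs $(\tilde Z_q,s_q)$, $q\in[Q]$, are mutually independent.

(b) Given all of these, the $\pi_q$ are independent and uniform subject to $\pi_q(s_q)=\tau$.

In particular, $\pi_q$ is independent of $(\tilde Z_q,s_q)$. So the posterior of node $q$, written in positions, is the law of the set of entries of $s_q$ given $\tilde Z_q$. All orderings of this set are equally likely. Ties in Step 2 are also broken by position. Therefore the ideal run, written in positions and slots, is a function of the pairs $(\tilde Z_q,s_q)$ alone.

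*Conditioning on the past.* Let $J_q^r$ be the set of slots of $T_q^r$. Define a record $\mathcal R$ consisting of:

- all the $\tilde Z_q$;
- the tuples $s_q$ for $q\notin V$;
- for $q\in V$, the sets $J_q^r$ with $r\le l$ and the entries $s_q(k)$ with $k\in J_q^l$.

By induction on the iteration, $\mathcal R$ determines the positions proposed by each $q\in V$ up to iteration $l+1$. It also determines the set $\tilde F_q$ of positions rejected up to iteration $l$, since these are the proposed positions that are not recorded entries.

Fix the first two parts of the record. We claim that tuples $(s_q)_{q\in V}$ produce the third part if and only if, for each $q\in V$,

$$s_q\text{ has the recorded entries on }J_q^l\quad\text{and}\quad s_q\text{ avoids }\tilde F_q. \tag{9}$$

Necessity is clear. Conversely, under (9) every proposal up to iteration $l$ receives the recorded answer and, if accepted, the recorded slot. By induction, the run is then the recorded one.

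Condition (9) constrains each node separately. By (a), the $s_q$, $q\in V$, are therefore independent given $\mathcal R$. Because orderings are uniform, the set of unrecorded entries of $s_q$ has exactly the law $\nu$ that node $q$ uses in iteration $l+1$.

*Applying Proposition 1.* Fix a record in $\mathcal E_l$, with common slot set $J\ne[K]$. Let $H_q$ be the conditional probability that the next list of node $q$ meets $T$. These events are independent over $q\in V$. We show that

$$\Pr(\hat T=T\mid\mathcal R)\le(10\beta+3)\Pr(\mathcal G_l\mid\mathcal R). \tag{10}$$

This is immediate if some $H_q=1$, so assume that all $H_q<1$.

Condition further on the event that every list misses, and on $(\tau_k)_{k\in J}$. The tuples $s_q$ remain independent. By (3), any given position is an unrecorded entry of $s_q$ with probability at most

$$\theta_q=\frac{H_q}{L_q(1-H_q)}.$$

By (a), the remaining entries of $\tau$ form a uniform tuple in $[N]\setminus\tau(J)$, independent of the $s_q$. By (b), each $\pi_q$ restricts to a bijection from $[N]\setminus s_q(J)$ to $[N]\setminus\tau(J)$. Given the tuples, these bijections are independent and uniform subject to matching the remaining entries. Note that the record contains the positions of rejected proposals but not their labels, so it imposes no further constraint on the bijections.

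The input $Z_q=\pi_q\tilde Z_q$ is now a fixed function of this bijection. Thus Proposition 1 applies with $n=N-|J|$ and $k=K-|J|$. Since $2+10b_q\le(2+10\beta)L_q$,

$$\Pr(\hat T=T,\ \mathcal G_l^c\mid\mathcal R)\le(2+10\beta)\prod_{q\in V}(1-H_q)\sum_{q\in V}\frac{H_q}{1-H_q}.$$

The product times the sum is the probability that exactly one list meets $T$, which is at most $\Pr(\mathcal G_l\mid\mathcal R)$. Adding $\Pr(\mathcal G_l\mid\mathcal R)$ gives (10). Averaging over the records in $\mathcal E_l$ gives (8). ■

*3) The number of iterations*

***Proof of Theorem 1:*** The set $U^l$ grows in at most $K$ iterations. An index held by a node of $V$ reaches all of $V$ within $\Delta$ further iterations. Hence time $l$ is settled unless growth occurred in one of the iterations $l-\Delta+1,\dots,l$. So at most $K\Delta$ times are unsettled.

On $\mathcal E_l\cap\mathcal G_l$, growth occurs in iteration $l+1$. Hence $\sum_l\Pr(\mathcal E_l\cap\mathcal G_l)\le K$.

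If $T_v^R\ne T$, then each time $l\in\{0,\dots,R-1\}$ is unsettled or satisfies $\mathcal E_l$. By (8),

$$R\Pr(\hat T=T,\ T_v^R\ne T)\le K\Delta+\sum_{l<R}\Pr(\mathcal E_l,\ \hat T=T)\le K\Delta+(10\beta+3)K.\qquad■$$

### *B. Communication overhead of CPP*

We now implement the votes. Given a margin $\gamma$ and $\varepsilon\in(0,1)$, set

$$L_q=Kd_q,\qquad m=\left\lceil\frac{\ln(NQ^2/\varepsilon)}{2\gamma^2}\right\rceil. \tag{11}$$

***Theorem 2*** Consider any symmetric model with margin $\gamma$, on any connected network with $m\le\min(Q,N)$. Suppose that some protocol lets a node $v$ output $T$ after $t\ge1$ rounds with probability $p$. Then CPP, on the same data and links, lets $v$ output $T$ within

$$4m^2\left\lceil\frac{25K\lambda t}{\varepsilon}\right\rceil \tag{12}$$

rounds with probability at least $p-2\varepsilon$. CPP does not depend on $v$, $t$ or the competing protocol.

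***Proof:*** *Committees.* Node $q$ divides its list into $d_q$ batches of at most $K$ indices.

If $d_q\ge m$, it numbers its neighbors cyclically and sends batch $j$ to neighbors $j,\dots,j+m-1$, who return their votes. Each neighbor receives $m$ batches. All such nodes finish in $2m$ rounds.

For nodes with $d_q<m$, fix a spanning tree and a closed tour that traverses each tree link once in each direction. Assign to each node one of its occurrences on the tour. Any $2(m-1)$ consecutive steps cover at least $m-1$ tree links, and hence at least $m$ nodes. The committee of $q$ consists of the first $m$ distinct nodes starting from its occurrence.

For each $j<m$, all these nodes send their $j$-th batches $2(m-1)$ steps along the tour simultaneously. The batches start at different places and move at the same speed, so they never compete for a directed link. The tallies are accumulated on the way back, and they fit in a $K$-length message because $m\le N$. Including Step 4, an iteration takes at most $2m+4(m-1)^2+1\le4m^2$ rounds.

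*Reliability.* There are at most $Q^2$ committees, all fixed in advance. By Hoeffding's inequality, a committee misclassifies a given index with probability at most $e^{-2m\gamma^2}$. By (11), with probability at least $1-\varepsilon$ every committee classifies all $N$ indices correctly. On this event the actual run equals the ideal run. Thus the same data can serve for both proposing and voting.

*Comparison.* Let $V$ be the ball of radius $t$ around $v$, so that $\Delta=2t$ is admissible. Simulate the competing protocol on a blackboard by letting the nodes within distance $t-r+1$ of $v$ write their round-$r$ messages, for $r=1,\dots,t$. Each such message depends only on the writer's data, the coins, and messages already written. Finally, $v$ writes its output.

The budgets are at most $(t+1)d_qK\lambda$, so we may take $\beta=(t+1)\lambda$. Then $10\beta+\Delta+3\le25\lambda t$. For $R=\lceil25K\lambda t/\varepsilon\rceil$, the right side of (5) is at most $\varepsilon$. Adding the probability of a wrong vote completes the proof. ■

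If delay is not counted, even a line network can compete with a blackboard.

***Corollary 1*** Keep the assumptions of Theorem 2 on the model and the network. Suppose that a blackboard protocol with $B$ bits per node succeeds with probability $p$. Then all nodes can learn $T$ with probability at least $p-2\varepsilon$, using $O(m^2\lambda K(B+K)/\varepsilon)$ bits per link.

***Proof:*** Replace Step 4 by gathering the accepted indices along the spanning tree and broadcasting their union. The proof of Proposition 2 is unchanged. Every time is now settled, so (5) holds with $V=[Q]$, $\beta=B/K$ and no term $\Delta$. Take $R=\lceil(10B+3K)/\varepsilon\rceil$. Each iteration sends $O(m^2)$ messages over each link. ■

## IV. ONE-SHOT VOTING FOR GENERAL SYMMETRIC MODELS

When more nodes are available, both the margin and the iterations can be dropped. Each node sends its first list to a fusion center. The center keeps the $K$ most frequent indices, which is the fusion rule of [1].

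***Theorem 3*** Consider any symmetric model with identically distributed nodes. Suppose that a blackboard protocol with $Q$ nodes and $B\ge1$ bits per node succeeds with probability at least $1/2$, and that $N\ge53KQB$. Then one-shot voting among

$$Q'=\lceil832\,KQ\ln(N/\varepsilon)\rceil$$

nodes, each sending $B$ indices, recovers $T$ with probability at least $1-\varepsilon$.

***Proof:*** By (2) and a union bound, a single list meets $T$ with probability at least $1/(26Q)$. By (a), (b) and the uniform ordering in the proof of Proposition 2, all true indices are listed with one probability $p_1$, and all false indices with one probability $p_0$. Neither depends on $T$. With $a=1/(26KQ)$,

$$p_1\ge a,\qquad p_0\le\frac B{N-K}\le\frac a2.$$

The lists are independent given $T$. By Chernoff's bounds, a true index receives at most $3aQ'/4$ votes with probability at most $e^{-aQ'/32}$. A false index receives at least that many with probability at most $e^{-aQ'/24}$. The total error probability is at most $Ne^{-aQ'/32}\le\varepsilon$. ■

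For sparse normal means with equal positive entries, the greedy list consists of the largest observations. Theorem 3 then shows that the top-$L$ rule of [5] is optimal in this range, up to a factor $O(K\log N)$ in nodes and $\lambda$ in message length.

The next result shows that the factor $K$ in Theorem 3 is the price of giving up feedback.

***Proposition 3*** Fix $K$ and $Q\ge8$, and let $N$ be a sufficiently large multiple of $K$. There is a symmetric model with identically distributed nodes in which a blackboard protocol with $Q$ nodes and $K\lambda+1$ bits per node succeeds with probability at least $1/2$. In the same model, every one-shot scheme with at most $N/(KQ)$ bits per node needs at least $KQ/5$ nodes to do so.

***Proof:*** With probability $2/Q$, a node sees a uniformly random element of $T$. Otherwise it sees a uniformly random partition of $[N]$ into $K$-sets, conditioned on having $T$ as a block.

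In the protocol, each node writes its type, and nodes that see an element write it. Node 1 then writes the block containing the first such element. This succeeds with probability at least $1-e^{-2}-2/Q>1/2$.

Now let $W$ be one node's message in a one-shot scheme, with the coins fixed. For a node that sees a partition, we may write the partition as the image of a fixed partition under a uniform permutation $\pi$. Then $T=\pi(S)$ for an independent uniform block $S$. Since $T$ is independent of $S$, (4) gives, for this type of node,

$$I(T;W)\le I(T;W\mid S)\le\frac{2K}N\cdot\frac N{KQ}\ln2.$$

A node that sees an element has at most $\ln N$ nats of information about $T$. The type is independent of $T$, so overall $I(T;W)\le(2/Q)\ln(2N)$. The messages are independent given $T$, so Fano's inequality for $Q'$ nodes gives

$$\frac{2Q'}Q\ln(2N)\ge\frac12\ln\binom NK-\ln2.$$

Hence $Q'\ge(1/4-o(1))KQ$ as $N\to\infty$. ■

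## V. RESULTS FOR GAUSSIAN MEASUREMENTS

We now take the model used in the experiments of [1]. In (1), the entries of $\mathbf A_q$ and $\mathbf x_q(T)$ are independent standard Gaussians, and the noise entries are independent $\mathcal N(0,\sigma_{\rm w}^2)$. We omit the node index and write $\mathbf a_i$ for the $i$-th column.

### *A. The margin*

***Proposition 4*** If $M-1\ge c_1K$ and $\sigma_{\rm w}^2\le c_2K$ with $c_1,c_2>0$, then the model has a margin bounded below by a positive function of $c_1$ and $c_2$.

***Proof:*** Let $z_i=\langle\mathbf a_i,\mathbf y\rangle/\|\mathbf y\|$ and $\xi=\mathbf x(i)/(\|\mathbf x\|^2+\sigma_{\rm w}^2)^{1/2}$. Given $\mathbf x$, the rows of $(\mathbf a_i,\mathbf y)$ are independent Gaussian pairs with correlation $\xi$. So $z_i$ has the law of $\xi\sqrt X+\sqrt{1-\xi^2}\,g$, where $X\sim\chi^2_M$ and $g\sim\mathcal N(0,1)$ are independent. Integrating over $g$ and then over $X$ gives

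$$E\big[e^{-z_i^2/2}\mid\mathbf x\big]=2^{-1/2}(1-\xi^2/2)^{(M-1)/2}. \tag{13}$$

For $i\notin T$ we have $\xi=0$. For $i\in T$, put $\eta=1-E(1-\xi^2/2)^{(M-1)/2}$, and let $\gamma=\eta/(4\sqrt2)$. Set $\phi(i)=1$ with probability

$$\tfrac12-\gamma+\tfrac12\big(2^{-1/2}-e^{-z_i^2/2}\big),$$

which lies in $[0,1]$. By (13), this rule has margin $\gamma$.

For $i\in T$, the event $\{\mathbf x(i)^2\ge1,\ \|\mathbf x\|^2\le4K\}$ has probability at least $0.31-0.25$. On it, $\xi^2\ge1/((4+c_2)K)$. Hence $\eta\ge0.06\,(1-e^{-c_1/(8+2c_2)})$. ■

Thus, at constant signal-to-noise ratio and fixed $\varepsilon$, Theorem 2 holds with $O(Kt\log^3(NQ))$ rounds.

### *B. The number of measurements per node*

***Theorem 4*** Fix $K$, $\sigma_{\rm w}>0$ and $c,\delta\in(0,1)$. Let $N\to\infty$ with $Q\ge(\ln N)^2$, $B\ge(\ln N)^3$ and $QB\le N^{1-c}$. Define

$$M_*=\frac{2\ln\big(N/(QB)\big)}{\ln\ln Q}. \tag{14}$$

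If $M\le(1-\delta)M_*$, every blackboard protocol with $B$ bits per node succeeds with probability tending to zero. If $M\ge(1+\delta)M_*$, one polynomial-time exchange of proposals and votes, with $B$ bits per node, succeeds with probability tending to one.

***Proof:*** Measurements can be discarded, so it suffices to treat $M=\lfloor(1-\delta)M_*\rfloor$ and $M=\lceil(1+\delta)M_*\rceil$. In both cases $M\to\infty$, $M=o(\ln N)$ and $(\ln N)/M=O(\ln\ln Q)$.

*Necessity.* By (2), the success probability is at most $13KQ\Pr(\tau_1\in\Omega)$, where $\Omega$ is one node's list of $B$ indices. Condition on the coefficients and on the other $K-1$ support indices. Subtracting their contribution leaves $\mathbf y'=x\mathbf a_{\tau_1}+\mathbf w$, with $\tau_1$ uniform on $n=N-K+1$ indices.

Take as reference the law in which $\mathbf y'\sim\mathcal N(0,(x^2+\sigma_{\rm w}^2)\mathbf I)$ is independent of $\mathbf A$. Under both laws, $X=\|\mathbf y'\|^2/(x^2+\sigma_{\rm w}^2)$ is $\chi^2_M$. For each value of $\tau_1$, the likelihood ratio is at most $(1+x^2/\sigma_{\rm w}^2)^{M/2}e^{X/2}$.

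Put $u=8\ln N$. Then $\Pr(x^2>4\ln Q)\le2Q^{-2}$ and $\Pr(X>u)\le2^{M/2}N^{-2}$. Also

$$E\big[e^{X/2};\,X\le u\big]=\frac{(u/2)^{M/2}}{\Gamma(M/2+1)}\le\left(\frac{eu}M\right)^{M/2}.$$

Changing measure and summing over the $B$ listed indices gives

$$\Pr(\tau_1\in\Omega)\le\frac2{Q^2}+\frac{2^{M/2}}{N^2}+\frac Bn\left[\Big(1+\frac{4\ln Q}{\sigma_{\rm w}^2}\Big)\frac{eu}M\right]^{M/2}.$$

The logarithm of the bracket is $(1+o(1))\ln\ln Q$. After multiplication by $Q$, the first two terms vanish, and the third is $(N/(QB))^{-\delta+o(1)}\to0$.

*Sufficiency.* By Proposition 4, committees of size $m=O(\ln N)$ classify all indices correctly with probability $1-o(1)$. Let nodes $q+1,\dots,q+m$ (modulo $Q$) vote on the list of node $q$. Lists of length $L=\lfloor B/(\lambda+m)\rfloor$ then respect the budget. It remains to have every true index proposed.

Put $\kappa=c\delta/4$ and $\psi=4(2K+\sigma_{\rm w}^2)/(\kappa\ln Q)$. Each node proposes the indices with $\sin^2\angle(\mathbf a_i,\mathbf y)\le\psi$. If there are more than $L$, it chooses $L$ of them uniformly.

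Fix $i\in T$. For large $N$, the following hold together with probability at least $Q^{-\kappa}$:

$$\mathbf x(i)^2\ge\kappa\ln Q,\quad\sum_{j\ne i}\mathbf x(j)^2\le2K,\quad\|\mathbf a_i\|^2\ge\frac M2,\quad\|\mathbf y-\mathbf x(i)\mathbf a_i\|^2\le2M(2K+\sigma_{\rm w}^2).$$

Indeed, the first event has probability $Q^{-\kappa/2-o(1)}$, the second is independent of it and has probability at least $1/2$, and the last two then hold with probability $1-o(1)$. On this event $i$ passes the angle test, because the sine is at most $\|\mathbf y-\mathbf x(i)\mathbf a_i\|/\|\mathbf x(i)\mathbf a_i\|$.

False columns are independent of this event and of $\mathbf y$. For each of them the squared sine has law $\mathrm{Beta}(\frac{M-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{M-1}2,1)$. So the expected number of false indices that pass is at most

$$\mu:=N\psi^{(M-1)/2}=QB\big(N/(QB)\big)^{-\delta+o(1)}\le QB\,N^{-c\delta/2}.$$

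By Markov's inequality, each node therefore proposes $i$ with probability at least

$$\tfrac12Q^{-\kappa}\min\{1,\ L/(2\mu+K)\}.$$

Since $B/L=O(\ln^2N)$ and $Q\le N$, this probability multiplied by $Q$ tends to infinity. Independence of the nodes given $T$ and a union bound over $T$ complete the proof. ■

For comparison, a single node needs $\Omega(\ln N)$ measurements, by Fano's inequality. With unrestricted communication, $M=2$ suffices, since one committee can vote on all $N$ indices. By (14), short messages save only a factor of order $\ln\ln Q$ relative to $\ln N$, however they are encoded.

## VI. CONCLUSION

We have shown that proposing indices, voting on them and repeating is a near-optimal way to recover a common support in a symmetric model. Given a constant margin, CPP matches every protocol at every node up to a factor of $K$ and logarithms, with no additional nodes or measurements. Without a margin, one-shot voting matches every protocol of sufficiently small total communication using $O(K\log N)$ times as many nodes.

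Three questions remain open. The factor $K$ is necessary in Theorem 3, but we do not know whether another pursuit can remove it from Theorem 2. We do not know when the exact posterior can be replaced by a fast rule such as subspace pursuit as $K$ grows. Finally, the proof needs independence of the nodes given $T$, so it does not cover a shared random dictionary or a shared unknown coefficient vector.

## REFERENCES

[1] G. Li, T. Wimalajeewa, and P. K. Varshney, "Decentralized and collaborative subspace pursuit: A communication-efficient algorithm for joint sparsity pattern recovery with sensor networks," arXiv:1404.3394.

[2] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403.

[3] T. Wimalajeewa and P. K. Varshney, "OMP based joint sparsity pattern recovery under communication constraints," arXiv:1307.8320.

[4] D. Sundman, S. Chatterjee, and M. Skoglund, "Distributed greedy pursuit algorithms," arXiv:1306.6815.

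[5] C. Amiraz, R. Krauthgamer, and B. Nadler, "Distributed sparse normal means estimation with sublinear communication," arXiv:2102.03060.

[6] C. Amiraz, R. Krauthgamer, and B. Nadler, "Recovery guarantees for distributed-OMP," arXiv:2209.07230.

[7] R. Fonseca and B. Nadler, "Distributed sparse linear regression under communication constraints," arXiv:2301.04022.

[8] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *Proc. STOC*, 2016; arXiv:1506.07216.

[9] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770.

[10] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, "The role of interactivity in structured estimation," arXiv:2203.06870.

[11] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," *Proc. APPROX-RANDOM*, 2009.

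[12] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[13] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey, "Correlation and Brascamp–Lieb inequalities for Markov semigroups," *Int. Math. Res. Not.*, 2011.

[14] P. Caputo and J. Salez, "Entropy factorization via curvature," arXiv:2407.13457.

[15] B. Haeupler, D. Wajc, and G. Zuzic, "Universally-optimal distributed algorithms for known topologies," *Proc. STOC*, 2021.

[16] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *Proc. FOCS*, 2017.
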